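# Optimal Designs for Exact Simultaneous Credible Bands in Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A dose–response study that will be reported through a simultaneous band should be designed to make that band narrow. The usual design criteria either ignore the band's critical constant or replace it by a non-convex tube-volume approximation. We prove that the exact problem is convex: the design and the band can be chosen together, by convex optimization, to minimize the maximum or average width at a given posterior probability. This holds for two-sided bands at every level under the normal-gamma and independent Jeffreys priors. It also holds for one-sided bands with known variance at every level of at least 0.7, through a new Gaussian inequality for convex sets without symmetry. We derive an equivalence theorem and an efficiency certificate computable from posterior draws. In polynomial regression of degree $p$, an optimal design has at most $p+1$ doses. For $p\ge2$, the D-optimal design fails to minimize the maximum two-sided width at all but a discrete set of levels. We also bound sharply the number of patients that a prior can replace. For periodic curves, the uniform design is exactly optimal in every order.

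## 1 Introduction

A simultaneous band describes the uncertainty in a whole dose–response curve, and its usefulness depends on its width. Yang, Han, Liu and Hall (2026) calibrate a Bayesian simultaneous credible band (BSCB) for a polynomial curve exactly, by simulating its critical constant from the posterior. They are motivated by the prospect that historical information can save patients, and their simulations use the D-optimal design. Two planning questions follow. Which doses give the narrowest exact band? How many patients is a prior worth when such a band is the aim? The first question also concerns the frequentist band, which coincides with the BSCB under the independent Jeffreys prior.

Earlier work falls into three groups.

1. *Surrogate criteria* minimize a norm of the variance function (Kiefer and Wolfowitz, 1960; Dette and Schorning, 2016) or an expected supremum (Katz-Samuels et al., 2020). They do not use the exact critical constant.
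2. *The tube-volume criterion* of Kuriki and Wynn (2019) approximates that constant at high confidence levels. They show that the criterion is not convex, and they minimize it for three basis functions.
3. *Exact probabilities* have been used to optimize the band for a fixed design (Naiman, 1984), within a balanced class of block designs (Bechhofer and Tamhane, 1981), and for Euclidean balls (Liski, Luoma and Zaigraev, 1999).

To our knowledge, none of this work provides a way to certify that a design gives the narrowest exact band.

This paper makes three contributions. First, we show that the pairs of an information matrix and a band with posterior probability at least $1-\alpha$ form a convex set. Second, we obtain an equivalence theorem for the exact width, with no approximation in the sample size or the level. Third, we use it to describe the optimal doses and to measure the value of prior information.

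The convexity proof uses the $L^2$ method by which Cordero-Erausquin, Fradelizi and Maurey (2004) proved the Gaussian (B) theorem. Cordero-Erausquin and Eskenazis (2025) unify that theorem with Prékopa-type concavity, and Milman, Nakamura and Tsuji (2026) develop Brunn–Minkowski and (B) inequalities with different covariance matrices. We claim no novelty for the symmetric Gaussian inequality. Our passage to scale mixtures follows an idea of Eskenazis, Nayar and Tkocz (2018). One-sided bands, which are the natural tool for certifying an effective dose, give non-symmetric sets, and for such sets the (B) theorem is false (Nayar and Tkocz, 2013). The new step is to control the resulting error term by Ehrhard's inequality.

Section 2 formulates the problem. Section 3 states the convexity and equivalence theorems, and Section 4 applies them to dose–response designs. Section 5 concludes. Proofs are in Appendices A–C.

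## 2 Methodology

### 2.1 Preliminaries

Consider the model
$$y_i=f(x_i)^T\theta+e_i,\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors. The doses lie in a compact metric space $\mathcal X$, and $f$ has $d$ continuous, linearly independent components. The main case is $f(x)=(1,x,\dots,x^p)^T$ on $[a,b]$, with $d=p+1$.

Take a normal-gamma prior with precision matrix $\mathcal P$, or the independent Jeffreys prior, for which $\mathcal P=0$. The posterior of $\theta$ is then the law of $\hat\theta+s\Theta$ (Yang et al., 2026, Section 2.2), where
$$\Theta=U/\sqrt R,\qquad U\sim N(0,M^{-1}),\qquad R\sim\chi^2_\nu/\nu,$$
with $U$ and $R$ independent. Here $\hat\theta$ is the posterior centre, $s$ is the posterior scale, and $M=\mathcal P+\sum_i f(x_i)f(x_i)^T$. Neither $\nu$ nor the predictive law of $s$ depends on the doses. Known variance corresponds to $\nu=\infty$, $R=1$ and $s=\sigma$.

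As usual, a design is a probability measure $\xi$ on $\mathcal X$, with information matrix
$$M(\xi)=\mathcal P+n\int ff^T\,d\xi .$$
We consider only designs with $M(\xi)\succ0$. For a convex set $K\subset\mathbb R^d$, write
$$F(M,K)=P(\Theta\in K).$$

### 2.2 The exact width criterion

The curve of interest is $g(x)^T\theta$, with $g$ continuous and not identically zero. For example, $g=f$ gives the response curve and $g=f-f(a)$ gives the effect over placebo. A band is specified by a Borel function $h:\mathcal X\to[0,\infty]$. We treat two cases.

**(T) Two-sided bands** $g^T\hat\theta\pm sh$, with any $\alpha\in(0,1)$ and $\nu\in(0,\infty]$. Put
$$K_h=\{z:|g(x)^Tz|\le h(x)\ \ \forall x\}.$$

**(O) One-sided bands** $g^T\hat\theta+sh$ or $g^T\hat\theta-sh$, with $\alpha\le0.3$ and $\nu=\infty$. Put
$$K_h=\{z:g(x)^Tz\le h(x)\ \ \forall x\}.$$

In both cases the posterior simultaneous coverage is $F(M,K_h)$. Under the Jeffreys prior it is also the frequentist coverage.

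Centring a two-sided band loses nothing. If an off-centre band with half-width $sh$ covers when $\Theta\in K$, then $(K-K)/2\subset K_h$. Prékopa's theorem, applied given $R$, shows that $(K-K)/2$ is at least as probable as $K$.

The width $\omega(h)$ is either $\sup_xh(x)$ or $\int h\,d\mu$, where $\mu$ is a probability measure with full support. Define
$$W(M)=\inf\{\omega(h):F(M,K_h)\ge1-\alpha\},\qquad J(M)=W(M)^{-2}.$$
The infimum is attained (Lemma B.1), and we call any minimizer a *narrowest band* for $M$. A design is *optimal* if it minimizes $W(M(\xi))$. Since $J(cM)=cJ(M)$, the criterion $J$ is on the scale of sample size. The hyperbolic BSCB, $h=\lambda(g^TM^{-1}g)^{1/2}$, is one of the competing bands.

### 2.3 The sensitivity function

For a narrowest band $h$, define
$$G=M^{-1}-E[\,UU^T\mid\Theta\in K_h\,],\qquad \delta(x)=f(x)^TGf(x). \tag{1}$$
For a two-sided band with known variance, $\sigma^2\delta(x)$ is the drop in the posterior variance at dose $x$ on learning that the band covers.

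For the maximum width, $h$ may be taken constant. In case (T) it is the $1-\alpha$ quantile of $\max_x|g(x)^T\Theta|$. One estimates $G$ by averaging $UU^T$ over the draws that fall below this quantile. Thus the simulation that calibrates the band also gives $\delta$.

## 3 Theoretical properties

### 3.1 Concavity of the posterior coverage

**Theorem 3.1.** *Let $M_0,M_1\succ0$, and let $K_0,K_1\subset\mathbb R^d$ be closed convex sets. For $t\in[0,1]$, put $M_t=(1-t)M_0+tM_1$ and $K_t=(1-t)K_0+tK_1$. Then*
$$F(M_t,K_t)\ \ge\ F(M_0,K_0)^{1-t}F(M_1,K_1)^t \tag{2}$$
*under either of the following conditions:*

*(i) $K_0$ and $K_1$ are symmetric about the origin, and $\nu\in(0,\infty]$;*

*(ii) $\nu=\infty$, and $F(M_i,K_i)\ge0.7$ for $i=0,1$.*

Part (ii) needs no symmetry or centring, and its threshold does not depend on the dimension. The threshold cannot be lowered below $1/2$. To see this, take $d=1$, $M_0\ne M_1$ and $K_i=(-\infty,-cM_i^{-1/2}]$ with $c>0$. Both endpoint probabilities equal $\Phi(-c)$, and Jensen's inequality makes the midpoint probability smaller.

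Since $K_{(1-t)h_0+th_1}\supset(1-t)K_{h_0}+tK_{h_1}$, Theorem 3.1 shows that
$$\{(M,h):F(M,K_h)\ge1-\alpha\}\ \text{ is convex in cases (T) and (O).} \tag{3}$$

### 3.2 The equivalence theorem

**Theorem 3.2.** *Assume (T) or (O). Let $M\succ0$, let $h$ be any narrowest band for $M$, and define $G$ and $\delta$ by (1).*

*(a) We have $G\succeq0$, $\operatorname{tr}(GM)>0$, and*
$$J(M')\le J(M)\,\frac{\operatorname{tr}(GM')}{\operatorname{tr}(GM)}\qquad\text{for all }M'\succ0. \tag{4}$$
*Hence $J$ is concave and nondecreasing in the Loewner order.*

*(b) If $M=M(\xi)$, then $\xi$ is optimal if and only if*
$$\max_{x\in\mathcal X}\delta(x)=\int\delta\,d\xi . \tag{5}$$

*(c) Whether or not $\xi$ is optimal,*
$$\frac{J(M(\xi))}{\sup_{\xi'}J(M(\xi'))}\ \ge\ \frac{\operatorname{tr}(G\mathcal P)+n\int\delta\,d\xi}{\operatorname{tr}(G\mathcal P)+n\max_x\delta(x)} .$$

Condition (5) says that patients should be assigned only to doses at which $\delta$ is largest. It certifies optimality against all designs and all band shapes at once. Part (a) concerns arbitrary matrices, so it also applies to $M=\mathcal P+X^TV^{-1}X$ when the errors have a known correlation matrix $V$.

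For the average width, one must also recognize a narrowest band. The next statement is a form of the fixed-design optimality principle of Naiman (1984), included for completeness. For continuous $h>0$, let $N_h(z)=\max_x|f(x)^Tz|/h(x)$. The *contact law* $\pi_h$ is the conditional law of the maximizing dose at $z=\Theta$, given $N_h(\Theta)=1$.

**Proposition 3.3.** *Consider polynomial regression in case (T), with $g=f$ and $\omega(h)=\int h\,d\mu$. A continuous $h>0$ with $F(M,K_h)=1-\alpha$ is a narrowest band if and only if $\pi_h(dx)\propto h(x)\mu(dx)$.*

## 4 Application to dose–response designs

In Sections 4.1 and 4.2, $f$ is the polynomial basis of degree $p\ge1$ on $[a,b]$, and $g$ is $f$ or $f-f(a)$.

### 4.1 The optimal doses

**Theorem 4.1.** *Assume (T) or (O), and let $\mathcal P\succeq0$.*

*(a) An optimal design exists, and every optimal design has at most $p+1$ doses. If $\mathcal P=0$, it has exactly $p+1$ doses, including $a$ and $b$.*

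*(b) In case (T) with $g=f$, the optimal design is unique.*

*(c) Consider the maximum width in case (T), with $g=f$, $\mathcal P=0$ and $\nu$ fixed. For $p=1$, the D-optimal design is optimal at every level. For $p\ge2$, the set of $\alpha$ at which it is optimal has no accumulation point in $(0,1)$.*

The D-optimal design minimizes the largest pointwise variance. Part (c) shows that, from quadratic models onward, this differs from minimizing the largest simultaneous width.

By Theorem 3.2(a), rounding to whole patients costs little. If $n>d$ and the optimal weights are $w_j$, then assigning at least $\lceil(n-d)w_j\rceil$ patients to dose $j$ retains a fraction $1-d/n$ of the optimal $J$.

### 4.2 The value of prior information

Fix $\nu$ and $\alpha$. Let $\xi^*$ be optimal for $\mathcal P=0$, and put $M^*=\int ff^Td\xi^*$ and $J^*=J(M^*)$. Let $G^*$ be the matrix (1) at $M^*$, rescaled so that $\operatorname{tr}(G^*M^*)=1$.

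**Corollary 4.2.** *(a) In case (T) or (O), every $\mathcal P$, $n$ and $\xi$ satisfy*
$$J(M(\xi))\le\{n+\operatorname{tr}(G^*\mathcal P)\}\,J^* .$$
*For fixed $\mathcal P$, the design $\xi^*$ attains this bound up to $O(1/n)$.*

*(b) Let $\sigma$ be known, and let $n$ doses be chosen sequentially by any rule. Suppose that a two-sided band has frequentist simultaneous coverage at least $1-\alpha$ at every $\theta$, and that its half-width function has $\omega\le w$ for every sample. Then $w\ge\sigma(nJ^*)^{-1/2}$.*

A prior is therefore worth at most $\operatorname{tr}(G^*\mathcal P)$ patients, and exactly that many in the limit of a large trial. A historical patient treated at dose $x$ counts as $f(x)^TG^*f(x)\le1$ new patients. Part (b) shows that, apart from rounding, no adaptive trial can guarantee a narrower confidence band than the fixed design $\xi^*$.

### 4.3 Periodic curves

For Fourier regression, Kuriki and Wynn (2019) conjecture that the uniform design minimizes the tube volume. Their aim is to show that it gives the narrowest hyperbolic band. We do not address tube volume, but the conclusion about width holds exactly.

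**Corollary 4.3.** *Let $f=g=(1,\cos x,\sin x,\dots,\cos mx,\sin mx)^T$ on the circle, with $\mathcal P=0$ and $\mu$ uniform. Assume (T) or (O). The uniform design on $2m+1$ or more equally spaced points, with its exact hyperbolic band, minimizes both the maximum and the average width among all designs and all bands.*

## 5 Discussion

The exact width of a simultaneous band has the structure of a classical design criterion. Its inverse square is concave, its optimal designs satisfy an equivalence theorem, and its sensitivity function assigns a value to prior information. The convexity and equivalence theorems use no property of polynomials, so they also cover splines, several covariates and comparisons with a control.

Three questions remain open here. The one-sided result assumes known variance, and we have not extended it to Student posteriors. The best threshold in Theorem 3.1(ii) lies between $0.5$ and $0.7$, and we have not determined it. Finally, if the band on an interval is required to be hyperbolic, our results bound its width from below but do not identify the best design under that restriction.

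## Appendix A: Proof of Theorem 3.1

Write $\gamma_M=N(0,M^{-1})$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use four classical results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If $K$ is symmetric and convex and $M\preceq M'$, then $\gamma_M(K)\le\gamma_{M'}(K)$ (Anderson, 1955).
- Under a density proportional to $e^{-|z|^2/2-V(z)}$ with $V$ convex, $\operatorname{Var}\psi\le E|\nabla\psi|^2$ (Brascamp and Lieb, 1976).
- For a convex set $A$, the function $y\mapsto\Phi^{-1}(\gamma_I(A-y))$ is concave (Ehrhard, 1983).

### A.1 A bound on the second derivative

Let $u(t,z)$ be smooth and jointly concave, with all derivatives of positive order bounded. Let $A_t$ be a smooth path of positive definite matrices, and put
$$Q(t)=\int\Phi(u(t,z))\,d\gamma_{A_t}(z).$$
The function $V=-\log\Phi(u)$ is nonnegative and jointly convex, and its derivatives grow at most polynomially.

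Fix $t$. After a linear change of $z$, we may assume that $A_t=I$ at this $t$. Put $H=A_t'$ and $B=A_t''$. Let $E$ denote expectation under the density proportional to $e^{-|z|^2/2-V(t,z)}$, with mean $m$ and covariance $C$. Differentiating twice gives
$$(\log Q)''=\tfrac12\operatorname{tr}(B-H^2)-\tfrac12E(z^TBz)-EV_{tt}+\operatorname{Var}k, \tag{A1}$$
where $k=\tfrac12z^THz+V_t$. We claim that
$$\operatorname{Var}k\le EV_{tt}+|Hm|^2+\tfrac12\operatorname{tr}(H^2C). \tag{A2}$$

Let $L=\Delta-(z+\nabla V)\cdot\nabla$, with derivatives taken in $z$. The functions $Lw$, $w\in C_c^\infty$, are dense among square-integrable functions of mean zero. Indeed, a function $\psi$ orthogonal to all of them is smooth and solves $L\psi=0$. Then $E|\nabla(\chi\psi)|^2=E(\psi^2|\nabla\chi|^2)$ for every cutoff $\chi$, which forces $\psi$ to be constant.

Integration by parts therefore yields
$$\begin{aligned}
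\operatorname{Var}k&=\sup_w\{-2E(kLw)-E(Lw)^2\}\\
&=\sup_wE\big[\,2(Hz+\nabla V_t)\cdot\nabla w-\|\nabla^2w\|_{\rm HS}^2-|\nabla w|^2-\nabla w^T\nabla^2V\,\nabla w\,\big].
\end{aligned}$$
Joint convexity of $V$ gives
$$2\nabla V_t\cdot\nabla w-\nabla w^T\nabla^2V\,\nabla w\le V_{tt}.$$
Put $v=E\nabla w$. The Brascamp–Lieb inequality, applied to each partial derivative of $w$, gives $E\|\nabla^2w\|_{\rm HS}^2\ge E|\nabla w-v|^2$. The expectation in the supremum is thus at most
$$EV_{tt}+\big(2Hm\cdot v-|v|^2\big)+E\big[\,2H(z-m)\cdot(\nabla w-v)-2|\nabla w-v|^2\,\big].$$
Completing the two squares proves (A2). Substituting in (A1), we obtain
$$(\log Q)''\le\tfrac12\operatorname{tr}\{B(I-C-mm^T)\}-\tfrac12\operatorname{tr}\{H^2(I-C-2mm^T)\}. \tag{A3}$$

### A.2 Approximation of the sets

We may assume that both endpoint probabilities are positive. By intersecting with large balls, we may also assume that $K_0$ and $K_1$ are compact. In case (ii), the endpoint probabilities then still exceed $p_*=\Phi(0.51)$, since $p_*<0.7$.

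The set $\mathcal C=\{(t,z):0\le t\le1,\ z\in K_t\}$ is compact and convex. Let $r_\varepsilon$ be the distance to $\mathcal C$, convolved with a smooth radial probability density supported in the ball of radius $\varepsilon$. Put
$$u_\varepsilon=(\sqrt\varepsilon-r_\varepsilon)/\varepsilon .$$
This function satisfies the assumptions of A.1, and $\Phi(u_\varepsilon)\to\mathbf 1_{\mathcal C}$ pointwise as $\varepsilon\to0$. If the sets are symmetric, $u_\varepsilon$ is even in $z$.

### A.3 Symmetric sets

Write $M_0=T^TT$ and $M_1=T^Te^DT$ with $D$ diagonal, and put $M_t^\#=T^Te^{tD}T$. Along this path $B=H^2$, and evenness gives $m=0$. The right side of (A3) vanishes. Letting $\varepsilon\to0$ gives
$$\gamma_{M_t^\#}(K_t)\ge\gamma_{M_0}(K_0)^{1-t}\gamma_{M_1}(K_1)^t .$$

Apply this inequality to any two pairs of the form $(e^\ell M_t^\#,K_t)$. It shows that $(\ell,t)\mapsto\gamma_{e^\ell M_t^\#}(K_t)$ is log-concave. For finite $\nu$, the density of $\ell=\log R$ is proportional to $\exp\{\nu(\ell-e^\ell)/2\}$, which is also log-concave. Since $F(M,K)=E\gamma_{RM}(K)$, Prékopa's theorem gives
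$$F(M_t^\#,K_t)\ge F(M_0,K_0)^{1-t}F(M_1,K_1)^t . \tag{A4}$$
The arithmetic–geometric mean inequality gives $M_t^\#\preceq M_t$. Anderson's inequality now proves part (i).

### A.4 Sets without symmetry

Take $A_t=M_t$, so that $B=0$. By (A3), $(\log Q)''\le0$ wherever
$$I-C\succeq2mm^T. \tag{A5}$$
We show that (A5) holds whenever $Q(t)\ge p_*$.

In the coordinates of A.1, define
$$\Lambda(y)=\int\Phi(u(t,z+y))\,d\gamma_I(z).$$
Differentiating the Gaussian density gives $\nabla\log\Lambda(0)=m$ and $\nabla^2\log\Lambda(0)=C-I$.

Also, $\Lambda(y)$ is the standard Gaussian measure of a translate of the convex set $\{(z,z'):z'\le u(t,z)\}\subset\mathbb R^{d+1}$. By Ehrhard's inequality, $\Lambda=\Phi(\zeta)$ with $\zeta$ concave. Put $\zeta_0=\zeta(0)$ and $\rho=\phi(\zeta_0)/\Phi(\zeta_0)$. The chain rule gives $m=\rho\nabla\zeta(0)$ and
$$I-C=-\rho\,\nabla^2\zeta(0)+\rho(\zeta_0+\rho)\,\nabla\zeta(0)\nabla\zeta(0)^T\ \succeq\ \Big(1+\frac{\zeta_0\Phi(\zeta_0)}{\phi(\zeta_0)}\Big)mm^T .$$
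The function $x\Phi(x)/\phi(x)$ increases for $x>0$, and
$$0.51\,\Phi(0.51)>0.354>\phi(0.51).$$
Since $Q(t)=\Phi(\zeta_0)$, this proves (A5) when $Q(t)\ge p_*$.

It remains to rule out a dip below $p_*$ inside the segment. Take $\varepsilon$ small enough that $Q(0),Q(1)>p_*$. Let $Q_c$ be defined with $u_\varepsilon+c$ in place of $u_\varepsilon$, and put
$$c_*=\inf\Big\{c\ge0:\min_{0\le t\le1}Q_c(t)\ge p_*\Big\}.$$
This is finite, because $Q_c\uparrow1$ uniformly on $[0,1]$.

By continuity, $Q_{c_*}\ge p_*$ on $[0,1]$, so $Q_{c_*}$ is log-concave there. Its minimum is then attained at an endpoint and strictly exceeds $p_*$. Continuity in $c$ forces $c_*=0$. Hence $Q$ is log-concave on $[0,1]$, and letting $\varepsilon\to0$ proves part (ii). ∎

## Appendix B: Proofs of Theorem 3.2 and Proposition 3.3

Call $h$ *feasible* for $M$ if $F(M,K_h)\ge1-\alpha$. We have $K_{ch}=cK_h$ and $F(M,cK)=F(c^2M,K)$. Differentiating the density of $U$ gives
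$$\nabla_MF(M,K)=\tfrac12E\big[(M^{-1}-UU^T)\mathbf 1\{\Theta\in K\}\big]. \tag{B1}$$
The second derivatives in $M$ are locally bounded, uniformly in $K$.

In particular, $F(M,cK)$ is continuous in $c$. A band with coverage strictly above $1-\alpha$ can therefore be shrunk and remain feasible. Let $q>0$ be the pointwise critical value, which is $t_\nu^{\alpha/2}$ in case (T) and $\Phi^{-1}(1-\alpha)$ in case (O).

**Lemma B.1.**

*(a) Every feasible $h$ satisfies $h\ge q\,(g^TM^{-1}g)^{1/2}$. Hence $0<W(M)<\infty$.*

*(b) If $h$ is feasible and $\omega(h)<\infty$, then $c\mapsto F(M,cK_h)$ has a positive derivative.*

*(c) A narrowest band exists, and its coverage is exactly $1-\alpha$. Restricting to continuous bands does not change $W(M)$.*

*Proof.* (a) Simultaneous coverage is at most the coverage at one dose. A large constant band is feasible.

(b) By (a), $K_h$ contains a neighbourhood of the origin. It lies in a half-space, because $h(x)<\infty$ at some $x$ with $g(x)\ne0$. Let $\varrho$ be the radial function of $M^{1/2}K_h$, and let $\Psi$ be the distribution function of $|M^{1/2}\Theta|$. Then $F(M,cK_h)=E\Psi(c\varrho(v))$, with $v$ uniform on the sphere. The function $r\Psi'(r)$ is positive and bounded, and $\varrho$ is finite on a set of positive measure. The claim follows.

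(c) Take a minimizing sequence $h_k$. Along a subsequence, the closed sets $K_{h_k}$ converge in the Kuratowski sense to a closed convex set $K$ containing the origin. It is symmetric in case (T). Since $\limsup\mathbf 1_{K_{h_k}}\le\mathbf 1_K$, we have $F(M,K)\ge1-\alpha$.

The band $h(x)=\sup_{z\in K}g(x)^Tz$ is therefore feasible, and $h\le\liminf h_k$. Hence $\omega(h)\le W(M)$, by Fatou's lemma in the case of average width. Its coverage is $1-\alpha$, since otherwise it could be shrunk.

Finally, by (b), the intersection of $(1+\varepsilon)K_h$ with a large ball has probability at least $1-\alpha$. Its support function along $g$ is a continuous feasible band bounded by $(1+\varepsilon)h$. ∎

*Proof of Theorem 3.2.* By (B1), $\operatorname{tr}(GM)$ is the derivative of $\log F(M,cK_h)$ at $c=1$. It is positive by Lemma B.1(b).

Both sides of (4) are homogeneous in $M'$. We may therefore assume $W(M')=W(M)$, and we must show that $\operatorname{tr}\{G(M'-M)\}\ge0$. Let $h'$ be a narrowest band for $M'$, and put
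$$M_t=(1-t)M+tM',\qquad h_t=(1-t)h+th'.$$
By (3), $F(M_t,K_{h_t})\ge1-\alpha$. On the other hand, $\omega(h_t)\le W(M)$, so $F(M,K_{h_t})\le1-\alpha$. Subtracting and using (B1) gives
$$0\le\frac t2\,E\big[\operatorname{tr}\{(M^{-1}-UU^T)(M'-M)\}\,\mathbf 1\{\Theta\in K_{h_t}\}\big]+O(t^2),$$
where the expectation is taken under $M$.

Both $K_{h_t}$ and $K_h$ contain $(1-t)K_h$, whose probability tends to $1-\alpha$ as $t\to0$. Both have probability at most $1-\alpha$. The probability of their symmetric difference therefore tends to zero. Dividing by $t$ and letting $t\to0$ proves (4).

Since $J>0$, (4) implies $G\succeq0$. It also expresses $J$ as a pointwise minimum of nondecreasing linear functions. This proves (a).

Substituting $M'=M(\xi')$ in (4) gives (c), and hence the sufficiency of (5).

For necessity, suppose that $\xi$ is optimal, and let $\xi_t$ move a fraction $t$ of its mass to a dose $x$. Then $F(M(\xi_t),K_h)\le1-\alpha$, since otherwise $\xi_t$ would admit a band narrower than $h$. Differentiating at $t=0$ gives $\delta(x)\le\int\delta\,d\xi$. ∎

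*Proof of Proposition 3.3.* The norm $N_h$ is differentiable almost everywhere. Each maximizing dose $x$ supplies a subgradient $\pm f(x)/h(x)$, and different doses supply different subgradients. The maximizer $X$ is therefore almost surely unique.

Write $\varrho(v)=1/N_h(M^{-1/2}v)$, so that $F(M,K_h)=E\Psi(\varrho(v))$. For continuous $\psi$, differentiating the maximum gives
$$\frac{d}{d\varepsilon}F(M,K_{h+\varepsilon\psi})\Big|_{\varepsilon=0}=E\Big[\varrho\,\Psi'(\varrho)\frac{\psi(X)}{h(X)}\Big]=c\int\frac\psi h\,d\pi_h$$
for some $c>0$. The last step holds because $\varrho\Psi'(\varrho)$ is the conditional density of $N_h(\Theta)$ at $1$ given $v$.

Suppose that $\pi_h\propto h\mu$, and let $h'$ be continuous and feasible. By (3), the derivative in the direction $h'-h$ is nonnegative, so $\int h'd\mu\ge\int h\,d\mu$. Lemma B.1(c) shows that $h$ is narrowest.

If the two measures are not proportional, some continuous $\psi$ has $\int\psi\,d\mu<0<\int(\psi/h)\,d\pi_h$. A small step in that direction gives a narrower feasible band. ∎

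## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1(a)

The designs form a weakly compact set, and the concave function $J$ is continuous on the positive definite cone. Suppose that $\xi_k\to\xi$ and that $M(\xi)v=0$ for some $v\ne0$. The polynomial $f^Tv$ vanishes on the support of $\xi$, so it is not constant, and $g^Tv\not\equiv0$. Since
$$g^TM(\xi_k)^{-1}g\ge\frac{(g^Tv)^2}{v^TM(\xi_k)v},$$
Lemma B.1(a) gives $W(M(\xi_k))\to\infty$. An optimal design therefore exists.

We next show that $\delta$ is not constant. Suppose that it is. As $G\succeq0$, $\delta$ is a sum of squares of polynomials, each of which must be constant. Hence $G$ is a multiple of $e_0e_0^T$, where $e_0$ is the intercept coordinate.

By (4), $W(M)\le W(M')$ for $M'=\operatorname{diag}(M_{00},k,\dots,k)$ and every $k>0$. Let $k\to\infty$.

- If $g=f-f(a)$, then $W(M')\to0$, a contradiction.
- If $g=f$, we obtain $W(M)\le qM_{00}^{-1/2}$. But Cauchy–Schwarz gives $f(x)^TM^{-1}f(x)\ge1/M_{00}$, with equality for at most one $x$. This contradicts Lemma B.1(a).

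Thus $\max\delta-\delta$ is a nonzero polynomial of degree at most $2p$ that is nonnegative on $[a,b]$. Its interior zeros are at least double. It has at most $p+1$ distinct zeros in $[a,b]$, and it has $p+1$ only if $a$ and $b$ are among them. By (5), these zeros contain the support of the optimal design. If $\mathcal P=0$, nonsingularity requires $p+1$ doses. ∎

### C.2 Proof of Theorem 4.1(b)

Let $\xi_0\ne\xi_1$ be optimal, with matrices $M_i$ and narrowest bands $h_i$. By (4) and (5), both designs are supported on the maximizers of the sensitivity function of $\xi_0$. There are at most $p+1$ of these, so $M_0\ne M_1$.

Put $\bar M=(M_0+M_1)/2$ and $K=K_{(h_0+h_1)/2}$. By (A4), $F(M^\#_{1/2},K)\ge1-\alpha$. Moreover, $(M^\#_{1/2})^{-1}-\bar M^{-1}$ is positive semidefinite and nonzero.

The set $K$ is bounded, symmetric and has nonempty interior. For each $R$, the function $y\mapsto\gamma_{R\bar M}(K-y)$ is even, log-concave, real analytic and tends to zero at infinity. It therefore has a strict maximum at $0$. Adding independent Gaussian noise with a nonzero covariance matrix thus strictly lowers the probability, and
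$$F(\bar M,K)>F(M^\#_{1/2},K)\ge1-\alpha .$$
Shrinking the band shows that $(\xi_0+\xi_1)/2$ is strictly better than $\xi_0$, a contradiction. ∎

### C.3 Proof of Theorem 4.1(c)

For $p=1$, parts (a) and (b) and reflection symmetry give equal weights at $a$ and $b$. This is the D-optimal design.

Let $p\ge2$. The D-optimal design has equal weights at nodes $a=x_0<\dots<x_p=b$. Their Lagrange polynomials satisfy $\sum_j\ell_j^2\le1$ on $[a,b]$, with equality exactly at the nodes (Guest, 1958; Kiefer and Wolfowitz, 1960).

Use the values at the nodes as coordinates, and rescale so that $M=I$. Put
$$N(y)=\max_x\Big|\sum_jy_j\ell_j(x)\Big|,\qquad K=\{y:N(y)\le1\}.$$
The constant narrowest band corresponds to $cK$, where $\alpha\mapsto c$ is a homeomorphism from $(0,1)$ onto $(0,\infty)$.

If the design is optimal, (5) requires $\delta(x_j)=\delta(x_0)$ for all $j$. This means that
$$\Delta_j(c^2):=\int_K(y_j^2-y_0^2)\,\kappa(c^2|y|^2)\,dy=0,\qquad \kappa(t)=E\big[R^{d/2+1}e^{-Rt/2}\big].$$
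Each $\Delta_j$ is analytic on a neighbourhood of $[0,\infty)$. If the levels in question had an accumulation point in $(0,1)$, every $\Delta_j$ would vanish identically.

No Taylor coefficient of $\kappa$ at $0$ is zero. We would therefore have $\int_K(y_j^2-y_0^2)|y|^{2k}dy=0$ for all $k\ge0$. By polynomial approximation, the same holds with any continuous function of $|y|$ as weight. Pass to polar coordinates, and note that $v_j^2-v_0^2$ integrates to zero over the whole sphere. For almost every $\varepsilon\in(0,1)$ and every $j$, we obtain
$$\int_{E_\varepsilon}(v_j^2-v_0^2)\,dv=0,\qquad E_\varepsilon=\{v:|v|=1,\ N(v)>1-\varepsilon\}. \tag{C1}$$

On the unit sphere, $N\le1$, with equality only at the points $\pm e_k$. For small $\varepsilon$, the set $E_\varepsilon$ splits into pieces that shrink to these points. Let $a_k(\varepsilon)$ be the area of the piece near $e_k$, which equals that of the piece near $-e_k$.

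*Endpoint nodes.* We have $\ell_0'(a)<0$ and $|\ell_0|<1$ on $(a,b]$. Hence $N(v)=v_0$ near $e_0$, and $a_0(\varepsilon)$ is the area of the cap $\{v_0>1-\varepsilon\}$. Likewise $a_p=a_0$.

*Interior nodes.* Here $\ell_j'(x_j)=0$, because $\sum_k\ell_k^2$ is maximal at $x_j$. So $D(v)=\sum_kv_k\ell_k'(x_j)$ is a linear form in $v'=(v_k)_{k\ne j}$. It is nonzero, because each $\ell_k$ with $k\ne j$ has a simple zero at $x_j$. Evaluate $\sum_kv_k\ell_k$ at $x_j+\eta D(v)$, with $\eta>0$ small and fixed. Near $e_j$, this gives
$$N(v)\ge v_j+\tfrac12\eta D(v)^2=1-\tfrac12\{|v'|^2-\eta D(v)^2\}+O(|v'|^4).$$
To leading order, the piece near $e_j$ thus contains an ellipsoid of strictly larger volume than the cap. Hence $a_j\ge(1+\eta')a_0$ for some $\eta'>0$ and all small $\varepsilon$.

For each small $\varepsilon$, choose the $j$ with the largest $a_j(\varepsilon)$. It is an interior index. The integral in (C1) equals $2a_j-2a_0+o(a_j)$, which is positive. This contradiction completes the proof. ∎

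### C.4 Proof of Corollary 4.2

(a) By (5), $f^TG^*f\le1$ on $[a,b]$. Applying (4) at $M^*$ gives the upper bound.

For attainment, let $h^*$ be the narrowest band that defines $G^*$. Choose $c_n$ so that $F(M^*+\mathcal P/n,\,c_nK_{h^*})=1-\alpha$. By (B1) and the implicit function theorem,
$$c_n^{-2}=1+\operatorname{tr}(G^*\mathcal P)/n+O(n^{-2}).$$
Since $J(\mathcal P+nM^*)\ge nJ^*c_n^{-2}$, the claim follows.

(b) Give $\theta$ the prior $N(0,\sigma^2\varepsilon^{-1}I)$. Sequential choice of the doses does not change the form of the likelihood. The posterior is therefore Gaussian, with $M=\varepsilon I+\sum_if(x_i)f(x_i)^T$.

The average posterior coverage is at least $1-\alpha$, so some sample has posterior coverage at least $1-\alpha$. For that sample, the centring argument of Section 2.2 and part (a) give
$$w\ge\sigma W(M)\ge\sigma\{(n+\varepsilon\operatorname{tr}G^*)J^*\}^{-1/2}.$$
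Let $\varepsilon\to0$. ∎

### C.5 Proof of Corollary 4.3

Let $h$ be continuous and feasible for $M(\xi)$. Rotating $\xi$ and $h$ together preserves the coverage. By (3), averaging over $k$ equally spaced rotations preserves feasibility.

The entries of $ff^T$ have frequencies at most $2m$. For $k>2m$, the averaged information matrix is therefore that of the uniform design. As $k\to\infty$, the averaged band converges uniformly to the constant $\int h\,d\mu$.

Every constant band above $\int h\,d\mu$ is thus feasible for the uniform design, and $\int h\,d\mu\le\sup h$. By Lemma B.1(c), continuous competitors suffice. Finally, the uniform design has a constant variance function, so its hyperbolic band is the constant band. ∎
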